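\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Lw}{\widetilde{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Exact criteria for minima and saddle points\\ under unit replication in deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a local minimum of the training error stays a local minimum after hidden units are replicated. Fukumizu, Yamaguchi, Mototake and Tanaka gave sufficient conditions for a saddle point when one unit is replicated. We give necessary and sufficient conditions for networks of any depth and output dimension, with replication in many layers at once. For smooth activation and nonsingular splitting matrices, the criterion consists of a sign condition and an error bound along chains of replicated units. The original minimum may be degenerate. For ReLU activation and a convex loss, we show that a sufficiently replicated network is at a local minimum exactly when all nearby points of its plateau are first-order stationary, whatever the pattern of non-differentiability. The number of copies required is optimal. Under a linear independence condition, two copies suffice and the criterion is explicit.
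\end{abstract}

\section{Introduction}

The training error of a wide neural network inherits part of its landscape from narrower networks. If a hidden unit is replaced by several copies that share its outgoing weights, the network function does not change, and one parameter becomes an affine \emph{plateau} of parameters. Whether a local minimum survives this operation is a basic question about the effect of overparameterization on learning.

Fukumizu and Amari \cite{FA} studied this question for three-layer networks with one output. Fukumizu, Yamaguchi, Mototake and Tanaka \cite{FYMT} treated several outputs by means of two matrices $F$ and $G$ attached to the replicated unit. For smooth activation, they obtain a saddle point if $G$ is indefinite, or if $G$ is definite and $F\ne O$ \cite[Theorem 5]{FYMT}. For ReLU, they obtain a saddle point if $F\neq O$ and no sample lies on the kink of the unit \cite[Theorem 10]{FYMT}. Both theorems are stated for one unit of a three-layer network.

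Three other works are closest to ours. Petzka and Sminchisescu \cite[Theorem 9]{PS} split one unit of a deep smooth network into two. For definite $G$, they identify $F=O$ as the additional condition for a minimum. Ding, Li and Sun \cite[Theorem 1]{DLS} classify the plateau of one unit of a smooth three-layer network with scalar output, when $G$ is definite or indefinite. Wu, \c{S}im\c{s}ek and Ged \cite{WSG} allow non-differentiable points of three-layer ReLU-like networks with the square loss. They show that a stationary point without ``escape neurons'' is a minimum, prove the converse for scalar output, and apply this to embeddings. Replication of many units appears in \cite{Sim,Zha}, which study the geometry of the plateaus and the occurrence of strict saddles. The matrix $G$ is also the splitting matrix of \cite{LWW}.

This paper gives exact criteria for deep networks in which many units are replicated together. Its contributions are as follows.
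\begin{itemize}
\item For smooth activation, we give two necessary conditions for minimality. They are sufficient when the splitting matrices are nonsingular (Theorem \ref{thm:smooth}). The depth, the output dimension, the set of replicated units and the Hessian of the original minimum are arbitrary.
\item Replication in several layers creates an obstruction that tests on single units miss. It produces saddle points of every even order up to twice the number of hidden layers, and we determine the order (Corollary \ref{cor:order}, Proposition \ref{prop:tanh}).
\item For deep ReLU networks with arbitrary kinks, minimality is equivalent to first-order stationarity of the nearby plateau once each unit of the $q$-th layer has $s_q+2$ copies (Theorem \ref{thm:relu}). Here $s_q$ measures linear dependence among the kinks of later layers. One copy fewer does not suffice (Proposition \ref{prop:sharp}).
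\item When all $s_q$ vanish, the ReLU criterion is explicit (Theorem \ref{thm:explicit}). In that case, a minimum that survives doubling of all units with positive coefficients survives every replication with positive coefficients.
\end{itemize}

The necessity arguments use a known idea: move the parameter without changing the output, and examine the gradient there. It appears in \cite{LB1} for linear networks and in \cite{KHK} for differentiable points of general models. Theorem \ref{thm:relu} shows that this test is also sufficient for replicated ReLU networks. Complete proofs are in the Supplements, and Section \ref{sec:remarks} lists the cases that we do not decide.

\section{Deep network and its embedding by unit replication}

Consider a fully connected network with hidden layers $1,\dots,Q$, activation $\sigma$, and a linear output layer $Q+1$. A three-layer network has $Q=1$. Given $n$ samples, the training error is
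\[
L(\theta)=\sum_{\nu=1}^n\ell\bigl(y_\nu,f(x_\nu;\theta)\bigr),
\]
where $\ell$ is differentiable in its second argument. A \emph{minimum} always means a local minimum, not necessarily strict.

A unit $i$ has an incoming weight vector $u_i$, which includes its bias. The weight from $i$ to a unit $m$ of the next layer is $u_{mi}$. Let $X_i$ be the matrix whose $\nu$-th row is the input to unit $i$ for the $\nu$-th sample, with a constant $1$ appended. The preactivation of the unit is $z_i=X_iu_i\in\R^n$, and a hidden unit outputs $a_i=\sigma(z_i)$. For an output unit $m$, let $R_m\in\R^n$ be the gradient of the training error with respect to $z_m$. Biases may be omitted from any layer without affecting Sections 2--4.

\subsection{Replication of several units}

Replace each hidden unit $i$ by a set $\Cp_i$ of $k_i\ge1$ copies, and call $i$ \emph{replicated} if $k_i\ge2$. Each output unit is its own single copy. The training error of the wider network is denoted by $\Lw$. Fix real coefficients $\lambda_\alpha$ with $\sum_{\alpha\in\Cp_i}\lambda_\alpha=1$ for each $i$.

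We write the weight from a copy $\alpha\in\Cp_i$ to a copy $\beta\in\Cp_m$ in the next layer as
\begin{equation}\label{eq:w}
w_{\beta\alpha}=\lambda_\alpha u_{mi}+\xi_{\beta\alpha}.
\end{equation}
The array $\xi$ is \emph{balanced} if $\sum_{\alpha\in\Cp_i}\xi_{\beta\alpha}=0$ for all $i$ and $\beta$. For balanced $\xi$, let $\iota(\theta,\xi)$ be the wide parameter with weights \eqref{eq:w} in which every copy inherits its bias, and in the first layer its input weights, from $\theta$. Every copy of $i$ then has preactivation $z_i$, so $\Lw(\iota(\theta,\xi))=L(\theta)$.

Fix a narrow parameter $\theta_*$ and put $L_*=L(\theta_*)$. The plateau and the embedded point are
\[
\Pi=\{\iota(\theta_*,\xi):\xi\text{ balanced}\},\qquad \theta_\lambda=\iota(\theta_*,0).
\]
The set $\Pi$ does not depend on $\lambda$. If only one unit is replicated, these are the objects studied in \cite{FYMT}.

\subsection{Chains of replicated units}

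We use back-propagation with general $n\times n$ matrices $B_m$, which are specified later for each type of activation. For an output unit, $B_m=I$. Starting from $e_m=R_m$ at the outputs, define the errors of the narrow and wide networks by
\begin{equation}\label{eq:bp}
e_i=\sum_m u_{mi}B_m^Te_m,\qquad
e_\alpha(\xi)=\sum_m\sum_{\beta\in\Cp_m}w_{\beta\alpha}B_m^Te_\beta(\xi),
\end{equation}
where $m$ runs over the next layer.

A \emph{chain from $i$} of length $|\pi|=p\ge1$ is a sequence $\pi=(i_1,\dots,i_p,m)$ of units in consecutive layers such that $i_1=i$ and $i_1,\dots,i_p$ are replicated. The last unit $m$ is arbitrary. Put
\[
r_\pi=B_{i_2}^T\cdots B_{i_p}^TB_m^Te_m\in\R^n .
\]
These vectors describe how the errors vary along the plateau.

\begin{lma}\label{lma:chain}
Let $i$ be a hidden unit and $\alpha\in\Cp_i$. Below, $\pi$ denotes a chain from $i$.
\begin{enumerate}
\item[(1)] For balanced $\xi$, we have $e_\alpha(\xi)=\lambda_\alpha e_i+\sum_\pi c_{\alpha\pi}(\xi)\,r_\pi$, where $c_{\alpha\pi}$ is a homogeneous polynomial of degree $|\pi|$ that does not depend on $\theta$.
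\item[(2)] Let $|\pi|=p$, let $\xi^0$ be balanced, and let $t>0$. There are balanced arrays $\xi^\tau$, $\tau\in\{\pm1\}^p$, independent of $\theta$, such that $\|\xi^\tau-\xi^0\|_\infty=t$ and
\[
2^{-p}\sum_\tau e_\alpha(\xi^\tau)=e_\alpha(\xi^0),\qquad
2^{-p}\sum_\tau\tau_1\cdots\tau_p\,e_\alpha(\xi^\tau)=t^pr_\pi .
\]
\item[(3)] If all hidden units are replicated, then $e_\alpha(\xi)$ lies in the span of the $r_\pi$ for every $\xi$, balanced or not.
\end{enumerate}
\end{lma}

\section{Replication in smooth networks}

In this section, $\sigma$ and $\ell(y,\cdot)$ are of class $C^2$, and $\theta_*$ is a minimum of $L$. No convexity is assumed. For hidden units, take $B_i=\diag(\sigma'(z_i))$, so that \eqref{eq:bp} is ordinary back-propagation. For a replicated unit $i$ and a chain $\pi$ from $i$, define
\[
F_\pi(\theta)=X_i^TB_i\,r_\pi,\qquad
G_i=X_i^T\diag\bigl(e_i\circ\sigma''(z_i)\bigr)X_i\,\Big|_{\theta=\theta_*},
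\]
where $\circ$ is the entrywise product. When $Q=1$, the vectors $F_{(i,m)}(\theta_*)$ are the rows of the matrix $F$ of \cite{FYMT}, and the splitting matrix $G_i$ is their $G$.

\subsection{Derivatives along the plateau}

We use a multilayer variant of the change of variables in \cite{FA,FYMT}. For $\beta\in\Cp_m$, let $u_\beta$ be its incoming weight vector after the weights from copies of the same unit have been summed. Put
\[
u_m=\sum_{\beta\in\Cp_m}\lambda_\beta u_\beta,\qquad
\delta_\beta=u_\beta-u_m,\qquad
\xi_{\beta\alpha}=w_{\beta\alpha}-\lambda_\alpha u_{\beta i}\quad(\alpha\in\Cp_i).
\]
This is a linear bijection from the wide parameters to the triples $(\theta,\xi,\delta)$ with $\xi$ balanced and $\sum_{\beta\in\Cp_m}\lambda_\beta\delta_\beta=0$ for each $m$. The triple $(\theta,\xi,0)$ is the point $\iota(\theta,\xi)$.

\begin{lma}\label{lma:der}
There is a constant $C$ such that
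\begin{equation}\label{eq:grad}
\|\nabla_\delta\Lw(\theta,\xi,0)\|\le C\sum_\pi\|\xi\|^{|\pi|}\|F_\pi(\theta)\| .
\end{equation}
The point $\theta_\lambda$ is stationary, and the Hessian of $\Lw$ with respect to $\delta$ at $\theta_\lambda$ is the quadratic form
\begin{equation}\label{eq:form}
\sum_{i\text{ replicated}}\ \sum_{\alpha\in\Cp_i}\lambda_\alpha\,\delta_\alpha^TG_i\delta_\alpha .
\end{equation}
\end{lma}

\subsection{Criterion for an embedded minimum}

\begin{thm}\label{thm:smooth}
Let $\theta_*$ be a minimum of $L$, and replicate any set of hidden units. Consider the following conditions.
\begin{enumerate}
\item[(a)] For each replicated unit $i$, we have $G_i\succeq0$ if at least two of its coefficients $\lambda_\alpha$ are $\ge0$, and $G_i\preceq0$ if at least one is $\le0$.
\item[(b)] There is a constant $C$ such that, for every chain $\pi$ and all $\theta$ near $\theta_*$,
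\[
\|F_\pi(\theta)\|^2\le C\,\bigl(L(\theta)-L_*\bigr).
\]
\end{enumerate}
If some point of $\Pi$ is a minimum of $\Lw$, then (b) holds. If $\theta_\lambda$ is a minimum, then (a) also holds. If $G_i$ is nonsingular for every replicated $i$, then $\theta_\lambda$ is a minimum if and only if (a) and (b) hold.
\end{thm}

For sufficiency, (a) makes the form \eqref{eq:form} positive definite. The gain from separating the copies is then at most a constant times the square of \eqref{eq:grad}, and (b) controls this gain. See Supplement \ref{app:smooth}.

The point $\theta_\lambda$ can be a local maximum only if $L$ is constant near $\theta_*$. Even then it is not one if (b) fails or some $G_i$ is indefinite, by the theorem applied to $-\ell$. Thus $F\ne O$ alone gives a saddle point, and so does an indefinite $G$. This contains \cite[Theorem 5]{FYMT}. That theorem allows a general unit $\varphi(x;u)$ in the first layer. Our proof covers such $C^2$ units when $B_iX_i$ is replaced by the Jacobian of $u\mapsto(\varphi(x_\nu;u))_\nu$ and $G_i$ by $\sum_\nu e_{i\nu}\nabla_u^2\varphi(x_\nu;u_i)$.

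For a three-layer network with one output $m$, we have $u_{mi}F_{(i,m)}=\nabla_{u_i}L$. If $G_i\ne O$, then $u_{mi}\neq0$, and (b) follows from inequality \eqref{eq:pl} in the Supplements. This explains why only the sign condition appears in \cite{FA,DLS}.

At a nondegenerate minimum, (b) reduces to finitely many equations. The shortest chain that violates them determines the flatness of the saddle.

\begin{cor}\label{cor:order}
Suppose that $\nabla^2L(\theta_*)$ is positive definite, that $G_i$ is nonsingular for every replicated $i$, and that (a) holds. Then $\theta_\lambda$ is a minimum if and only if $F_\pi(\theta_*)=0$ for every chain. Otherwise, let $p$ be the least length of a chain with $F_\pi(\theta_*)\ne0$. There are $c,C>0$ such that, for all small $t>0$,
\[
c\,t^{2p}\le L_*-\min_{\|\vartheta-\theta_\lambda\|\le t}\Lw(\vartheta)\le C\,t^{2p}.
\]
\end{cor}

In the latter case, we call $\theta_\lambda$ a saddle point \emph{of order $2p$}. For $p\ge2$, its Hessian is positive semidefinite.

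\section{Replication in ReLU networks}

Now let $\sigma(t)=t_+=\max\{t,0\}$. Minima of ReLU networks often lie at non-differentiable points \cite{LB2}, so we allow samples on the kinks. As in \cite{WSG}, a point is \emph{stationary} if all its one-sided directional derivatives are nonnegative. All narrow quantities are evaluated at $\theta_*$.

The ReLU embeddings of \cite{FYMT} also multiply the incoming weights of each copy by a positive number. Moving this factor to the outgoing weights is a linear change of variables that preserves $\Lw$. It is therefore enough to study $\theta_\lambda$.

\subsection{The tangent network}

For a hidden unit $i$, let $K_i=\{\nu:z_{i\nu}=0\}$ be its set of kinks. Let $D_i$ be the diagonal matrix with entry $1$ where $z_{i\nu}>0$ and $0$ elsewhere. Define $T_i:\R^n\to\R^n$ by
\[
T_i(d)_\nu=(d_\nu)_+\quad(\nu\in K_i),\qquad T_i(d)_\nu=(D_id)_\nu\quad(\nu\notin K_i).
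\]
For output units, put $K_m=\emptyset$ and $T_m=D_m=I$. For every unit, let $E_i\subset\R^n$ be the column space of $X_i$.

Take any array $\xi$, balanced or not, and any \emph{sources} $b_\beta\in E_m$ for $\beta\in\Cp_m$. With the weights \eqref{eq:w}, define
\begin{equation}\label{eq:tan}
d_\beta=b_\beta+\sum_i\sum_{\alpha\in\Cp_i}w_{\beta\alpha}T_i(d_\alpha),\qquad
h(\xi,b)=\sum_{m\text{ output}}\la R_m,d_m\ra .
\end{equation}
Here $i$ runs over the preceding hidden layer, and the sum is empty in the first layer.

\begin{lma}\label{lma:tan}
(1) For balanced $\xi$, the point $\iota(\theta_*,\xi)$ is stationary if and only if $h(\xi,b)\ge0$ for all $b$.

(2) Suppose that $\ell(y,\cdot)$ is convex. If $h(\xi,b)\ge0$ for all $b$ and all $\xi$ near $0$, balanced or not, then $\theta_\lambda$ is a minimum.
\end{lma}

The gap between (1) and (2) is the restriction to balanced arrays. The number of copies needed to close it depends on the later layers. Put $Y_{Q+1}=\R^n$. For $q=Q,\dots,1$, let $Y_q$ be the linear space of all $v\in\R^n$ such that, for each unit $m$ of layer $q+1$, some $b\in E_m$ satisfies
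\begin{equation}\label{eq:Y}
(v+b)|_{K_m}=0,\qquad D_m(v+b)\in Y_{q+1}.
\end{equation}
These are the perturbations that the later layers can pass on without disturbing their kinks. Define the \emph{kink deficiency} by
\[
s_q=n-\dim Y_q .
\]
Taking $b=0$ shows that $s_q$ is at most the number of samples that lie on a kink in a layer after the $q$-th. In particular, $s_Q=0$.

\subsection{Criterion with arbitrary kinks}

The next lemma is the main step of the paper.

\begin{lma}\label{lma:bal}
Suppose that $k_i\ge s_q+2$ for every $q\le Q$ and every unit $i$ of layer $q$. For each $\varepsilon>0$ there is $\rho>0$ with the following property. For every $(\xi,b)$ with $\|\xi\|_\infty\le\rho$, there is $(\xi',b')$ such that $\xi'$ is balanced, $\|\xi'\|_\infty\le\varepsilon$, and $h(\xi',b')\le h(\xi,b)$.
\end{lma}

With $s_q+2$ copies, there is a plane of changes of the outgoing weights on which $h$ can be made to vary linearly. One direction in this plane, together with a rescaling of the copies, restores the balance. The other direction compensates for any increase of $h$. See Supplement \ref{app:bal}.

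\begin{thm}\label{thm:relu}
Let $\ell(y,\cdot)$ be convex and differentiable, and let the data, $\theta_*$ and $\lambda$ be arbitrary. Suppose that $k_i\ge s_q+2$ for every $q\le Q$ and every unit $i$ of layer $q$. Then $\theta_\lambda$ is a minimum of $\Lw$ if and only if all points of $\Pi$ in a neighborhood of $\theta_\lambda$ are stationary.
\end{thm}

No second-order condition appears. In particular, minimality depends on the loss and the labels only through the gradient $(R_m)$, up to a common positive factor.

\subsection{Explicit form under independent kinks}

By \eqref{eq:Y}, all $s_q$ vanish exactly when the following condition holds.
\begin{enumerate}
\item[(LI)] For each unit $m$ of layers $2,\dots,Q$, the rows of $X_m$ indexed by $K_m$ are linearly independent.
\end{enumerate}
This is a unitwise analogue of the kink qualification of \cite{GW}; a related general position assumption is used in \cite{YSJ}. Nothing is required of the first layer. Hence (LI) holds for every three-layer network and every data set.

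Under (LI), choose for each such $m$ a linear map $P_m:\R^n\to E_m$ with $(P_mv)|_{K_m}=v|_{K_m}$. Define $e_i$ and $r_\pi$ using
\[
B_m=D_m(I-P_m).
\]

\begin{thm}\label{thm:explicit}
Assume (LI). For a replicated unit $i$, consider the following condition.
\begin{enumerate}
\item[(c$_i$)] For each $b\in E_i$, either $\la r_\pi,T_i(b)\ra=0$ for all chains $\pi$ from $i$, or $\lambda_\alpha\la e_i,T_i(b)\ra>0$ for all $\alpha\in\Cp_i$.
\end{enumerate}
(1) For any set of replicated units, if $\theta_\lambda$ is a minimum, then (c$_i$) holds for each replicated $i$.

\noindent(2) Suppose that $\ell(y,\cdot)$ is convex, $\theta_*$ is stationary, and every hidden unit has at least two copies. Then $\theta_\lambda$ is a minimum if and only if (c$_i$) holds for every hidden unit.
\end{thm}

If $Q=1$ and $K_i=\emptyset$, applying (c$_i$) to $b$ and $-b$ gives $F=O$. Part (1), used for $\ell$ and for $-\ell$, therefore contains \cite[Theorem 10]{FYMT}.

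For $Q=1$, positive coefficients and a stationary $\theta_*$, condition (c$_i$) says that $i$ is not an escape neuron in the sense of \cite{WSG}. Their sufficient condition for a minimum is thus, for every output dimension, the exact condition for the minimum to survive doubling.

Condition (c$_i$) involves only the signs of the coefficients. Hence, in the setting of (2), if doubling all units with positive coefficients gives a minimum, then every replication with positive coefficients does. This includes partial replications, because they embed into full ones.

\section{Discussions}

\subsection{Saddle points that single units do not reveal}

Chains of every length are needed in Theorem \ref{thm:smooth}.

\begin{prop}\label{prop:tanh}
For each $Q\ge1$, consider the $\tanh$ network with one input, $Q$ hidden layers of one unit, two outputs, and the square loss. There are $5Q+2$ samples and a minimum $\theta_*$ with positive definite Hessian such that, for all positive coefficients,
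\begin{enumerate}
\item[(1)] replicating any proper subset of the hidden units gives a minimum;
\item[(2)] replicating all hidden units gives a saddle point of order $2Q$.
\end{enumerate}
\end{prop}

The example also shows that the error bound (b) cannot be replaced by $F(\theta_*)=O$, even for one unit. For $Q\ge2$, first replicate the layers $2,\dots,Q$. This gives a degenerate minimum at which the first unit has $F=O$ and a positive definite $G$. Replicating that unit with positive coefficients nevertheless gives a saddle point.

\subsection{Optimality of the number of copies}

\begin{prop}\label{prop:sharp}
For each $s\ge1$, there are a ReLU network with two hidden layers of one unit and two outputs, a data set, and a minimum $\theta_*$ of the square error with $s_1=s$ and $s_2=0$, having the following properties. Take $k$ copies of the first unit and two of the second, with positive coefficients.
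\begin{enumerate}
\item[(1)] If $k\le s$, then $\theta_\lambda$ is a minimum.
\item[(2)] If $k=s+1$, then all points of $\Pi$ near $\theta_\lambda$ are stationary, but $\theta_\lambda$ is not a minimum.
\end{enumerate}
\end{prop}

Thus $s_q+2$ cannot be lowered to $s_q+1$ in Theorem \ref{thm:relu}. Without (LI), a minimum can survive arbitrarily many copies and be lost with the next one.

\subsection{Further remarks}\label{sec:remarks}

\paragraph{Computation.}
There are exponentially many chains, but (c$_i$) involves only the span of the $r_\pi$. When all hidden units are replicated, this span is the same space $U_q$ for all units of layer $q$. It is given by $U_Q=\mathrm{span}\{R_m\}$ and $U_q=\sum_mB_m^TU_{q+1}$, where $m$ runs over layer $q+1$. Suppose that the independence in (LI) also holds in the first layer. Then it suffices to test (c$_i$) on $2\dim E_i$ vectors (Supplement \ref{app:explicit}), so the criterion takes polynomially many arithmetic operations.

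\paragraph{Cases not decided.}
For smooth activation, we do not decide minimality when (a) and (b) hold but some $G_i$ is singular. For ReLU, the sufficiency results require a convex loss and replication of all hidden units. We do not give an exact criterion for partial replication of a ReLU network.

\section{Conclusions}

We have turned the saddle point conditions of \cite{FYMT} into exact criteria for deep networks. For both types of activation, the matrix $F$ is the first member of a family of obstructions indexed by chains of replicated units. In smooth networks, these obstructions compete with the curvature $G_i$, and the shortest nonvanishing one fixes the order of the saddle. In ReLU networks with enough copies, first-order information along the plateau decides minimality, also at non-differentiable points.

\clearpage
\appendix
\begin{center}{\LARGE Supplements}\end{center}

\section{Proof of Lemma \ref{lma:chain}}

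(1) Let $\xi$ be balanced. Summing \eqref{eq:bp} over $\alpha\in\Cp_i$ and using downward induction on the layer gives
\begin{equation}\label{eq:sum}
\sum_{\alpha\in\Cp_i}e_\alpha(\xi)=e_i .
\end{equation}
Inserting \eqref{eq:w} into \eqref{eq:bp} and using \eqref{eq:sum} in the next layer, we obtain
\[
e_\alpha(\xi)=\lambda_\alpha e_i+\sum_m\sum_{\beta\in\Cp_m}\xi_{\beta\alpha}B_m^Te_\beta(\xi).
\]
If $i$ is not replicated, then all $\xi_{\beta\alpha}$ vanish. If it is replicated, then $B_m^Te_m=r_{(i,m)}$, and $B_m^Tr_{\pi'}=r_{(i,\pi')}$ for each chain $\pi'$ from $m$. The assertion follows by downward induction.

(2) Write $\pi=(i_1,\dots,i_p,m)$. Choose distinct copies $\alpha_l,\alpha_l'$ of $i_l$, with $\alpha_1=\alpha$. Starting from $\xi^0$, add $t\tau_l$ to the weight from $\alpha_l$ to $\beta$, and subtract it from the weight from $\alpha_l'$ to $\beta$. Do this for $\beta=\alpha_{l+1}$ when $l<p$, and for every $\beta\in\Cp_m$ when $l=p$. The resulting array $\xi^\tau$ is balanced.

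By \eqref{eq:bp}, $e_\alpha(\xi^\tau)$ is a sum over the paths from $\alpha$ to the outputs. It is therefore affine in each $\tau_l$, with constant term $e_\alpha(\xi^0)$. A path contributes to the monomial $\tau_1\cdots\tau_p$ only if it passes through $\alpha_1,\dots,\alpha_p$ and then through a copy of $m$. By \eqref{eq:sum}, the coefficient of this monomial is
\[
t^pB_{i_2}^T\cdots B_{i_p}^TB_m^T\sum_{\beta\in\Cp_m}e_\beta(\xi^0)=t^pr_\pi .
\]
The two averages extract these two coefficients.

(3) If all hidden units are replicated, each path from $\alpha$ to an output lies over a chain $\pi$ from $i$. Its contribution to $e_\alpha(\xi)$ is a scalar multiple of $r_\pi$. \qed

\section{Proofs for smooth networks}\label{app:smooth}

We use a standard inequality. Let $\phi$ be of class $C^2$ with a minimum at $x_0$. Take a ball around $x_0$ on which $\phi\ge\phi(x_0)$ and $\nabla\phi$ is $\Lambda$-Lipschitz, with $\Lambda>0$. For $x$ near $x_0$, the point $x-\nabla\phi(x)/\Lambda$ lies in this ball, and the step to it lowers $\phi$ by at least $\|\nabla\phi(x)\|^2/(2\Lambda)$. Hence
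\begin{equation}\label{eq:pl}
\|\nabla\phi(x)\|^2\le2\Lambda\bigl(\phi(x)-\phi(x_0)\bigr).
\end{equation}

\subsection{Proof of Lemma \ref{lma:der}}

At $(\theta,\xi,0)$, the direct effect of $\delta_\alpha$ on the preactivation of $\alpha\in\Cp_i$ is $X_i\delta_\alpha$. By back-propagation and Lemma \ref{lma:chain}(1), the differential of $\Lw$ in $\delta$ is
\[
\sum_i\sum_{\alpha\in\Cp_i}\delta_\alpha^TX_i^TB_ie_\alpha(\xi)
=\sum_i\sum_{\alpha\in\Cp_i}\ \sum_{\pi\text{ from }i}c_{\alpha\pi}(\xi)\,\delta_\alpha^TF_\pi(\theta).
\]
The terms $\lambda_\alpha e_i$ have cancelled because $\sum_{\alpha\in\Cp_i}\lambda_\alpha\delta_\alpha=0$. This proves \eqref{eq:grad}. Together with $\Lw(\theta,\xi,0)=L(\theta)$, it shows that $\theta_\lambda$ is stationary.

Now put $\theta=\theta_*$ and $\xi=0$. Let $\bar a_i=\sum_{\alpha\in\Cp_i}\lambda_\alpha a_\alpha$, and let $\bar X_m$ be $X_m$ with each column $a_i$ replaced by $\bar a_i$. In the first layer, $\bar X_m=X_m$. A copy $\beta\in\Cp_m$ has preactivation $\bar X_m(u_m+\delta_\beta)$. Since $\sum_\beta\lambda_\beta\delta_\beta=0$ and $\bar X_m\to X_m$ as $\delta\to0$, Taylor expansion gives, for hidden $m$,
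\[
\bar a_m=\sigma(\bar X_mu_m)+\tfrac12\,\sigma''(z_m)\circ\sum_{\beta\in\Cp_m}\lambda_\beta\,(X_m\delta_\beta)\circ(X_m\delta_\beta)+o(\|\delta\|^2).
\]
Thus the $\bar a_m$ obey the recursion of the narrow network, with a term of size $O(\|\delta\|^2)$ added to the output of each unit. The gradient of the training error with respect to the term added at $m$ is $e_m$. Consequently, $\Lw(\theta_*,0,\delta)-L_*$ equals one half of \eqref{eq:form} plus $o(\|\delta\|^2)$. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

\emph{Necessity of (b).}
Suppose that $\iota(\theta_*,\xi^0)$ is a minimum. Let $\pi$ be a chain from $i$ of length $p$, and let $\alpha\in\Cp_i$. At $\iota(\theta,\xi)$, every entry of $X_i^TB_ie_\alpha(\xi)$ is a partial derivative of $\Lw$ with respect to an incoming weight of $\alpha$. Lemma \ref{lma:chain}(2) therefore gives
\begin{equation}\label{eq:corner}
t^p\|F_\pi(\theta)\|\le\max_\tau\|\nabla\Lw(\iota(\theta,\xi^\tau))\| .
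\end{equation}
Fix a small $t>0$. For $\theta$ near $\theta_*$, inequality \eqref{eq:pl} applies at each point $\iota(\theta,\xi^\tau)$, where $\Lw$ equals $L(\theta)$. This proves (b).

\emph{Necessity of (a).}
Suppose first that the coefficients of a replicated unit $i$ are nonzero, with $k_+$ positive and $k_-$ negative. The form $\sum_\alpha\lambda_\alpha c_\alpha^2$ on $\R^{\Cp_i}$ takes the value $1$ at $\one$. The orthogonal complement of $\one$ for this form is $\{c:\sum_\alpha\lambda_\alpha c_\alpha=0\}$, so the restriction to that hyperplane has signature $(k_+-1,k_-)$. The block of \eqref{eq:form} belonging to $i$ is the tensor product of this restriction with $G_i$. It is positive semidefinite exactly when (a) holds for $i$. This computation is the one used in \cite{FYMT}.

If $\theta_\lambda$ is a minimum, then so is $\theta_{\lambda'}$ for all $\lambda'$ near $\lambda$, since it has the same error. For either hypothesis in (a) that $\lambda$ satisfies, there is an arbitrarily close $\lambda'$ without zero entries that satisfies it too. This proves (a) in general.

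\emph{Sufficiency.}
Assume (a) and (b), with every $G_i$ nonsingular. A zero coefficient would force $G_i=O$ by (a), so there is none. By the preceding computation, \eqref{eq:form} is positive semidefinite and nondegenerate, hence positive definite. By continuity, the Hessian in $\delta$ is uniformly positive definite near $\theta_\lambda$. Taylor's theorem and \eqref{eq:grad} give constants $c,C>0$ such that, near $\theta_\lambda$,
\begin{align}
\Lw(\theta,\xi,\delta)&\ge L(\theta)-\|\nabla_\delta\Lw(\theta,\xi,0)\|\,\|\delta\|+c\|\delta\|^2\nonumber\\
&\ge L(\theta)-C\sum_\pi\|\xi\|^{2|\pi|}\|F_\pi(\theta)\|^2 .\label{eq:lower}
\end{align}
For small $\xi$, condition (b) bounds the subtracted term by $L(\theta)-L_*$. Hence $\Lw\ge L_*$ near $\theta_\lambda$. \qed

\subsection{Proof of Corollary \ref{cor:order}}

Each $F_\pi$ is of class $C^1$, and $L(\theta)-L_*\ge c\|\theta-\theta_*\|^2$ near $\theta_*$. Thus the inequality in (b) holds for $\pi$ exactly when $F_\pi(\theta_*)=0$. This proves the first assertion.

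In \eqref{eq:lower}, the terms with $|\pi|<p$ are absorbed by $L(\theta)-L_*$. The others are $O(t^{2p})$ on the ball of radius $t$. This gives the upper bound.

For the lower bound, apply \eqref{eq:corner} with $\theta=\theta_*$, $\xi^0=0$, and a chain of length $p$ with $F_\pi(\theta_*)\ne0$. That inequality does not use minimality. It gives a point of $\Pi$ at distance $O(t)$ from $\theta_\lambda$ where the gradient has norm at least $ct^p$. This norm is also $O(t)$, because $\theta_\lambda$ is stationary. A gradient step with a small fixed step size therefore stays within distance $O(t)$ of $\theta_\lambda$ and lowers the error by at least $c't^{2p}$. Rescaling $t$ finishes the proof. \qed

\section{Proofs for ReLU networks}

\subsection{Proof of Lemma \ref{lma:tan}}

(1) Differentiate the wide network at $\iota(\theta_*,\xi)$ in a given direction. By the chain rule, the one-sided derivatives $d_\beta$ of the preactivations satisfy \eqref{eq:tan}, where $b_\beta$ is the input matrix of $\beta$ applied to the direction of its incoming weights. For $\beta\in\Cp_m$, this matrix has the columns of $X_m$, with repetitions. So the $b_\beta$ range independently over the spaces $E_m$, and the directional derivative of $\Lw$ is $h(\xi,b)$.

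(2) Take a wide parameter near $\theta_\lambda$, and write its weights as in \eqref{eq:w}, with $u_{mi}$ taken from $\theta_*$. Then $\xi$ is small, though not necessarily balanced. Put $d_\alpha=z_\alpha-z_i$ for $\alpha\in\Cp_i$. Since $d_\alpha$ is small, we have exactly $a_\alpha-a_i=T_i(d_\alpha)$. In the first layer, $d_\alpha\in E_i$. For $\beta\in\Cp_m$ in a later layer, with bias $w_{\beta0}$,
\[
d_\beta=\Bigl(\sum_i\sum_{\alpha\in\Cp_i}w_{\beta\alpha}a_i+w_{\beta0}\one-z_m\Bigr)+\sum_i\sum_{\alpha\in\Cp_i}w_{\beta\alpha}T_i(d_\alpha).
\]
The vector in parentheses lies in $E_m$; call it $b_\beta$. Thus the exact changes of the outputs are given by \eqref{eq:tan}. Convexity yields $\Lw\ge L_*+h(\xi,b)\ge L_*$. \qed

\subsection{Proof of Lemma \ref{lma:bal}}\label{app:bal}

We prove the following one-unit statement.

\medskip\noindent
\textbf{Claim.} \emph{Let $i$ be a unit of layer $q\le Q$. Let $\eta>0$ be small and $\|\xi\|_\infty\le\eta^3$. By changing only the sources and the weights into and out of the copies of $i$, one can obtain $(\xi',b')$ with}
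\[
\sum_{\alpha\in\Cp_i}\xi'_{\beta\alpha}=0\ \text{ for all }\beta,\qquad
\|\xi'\|_\infty\le C\eta,\qquad h(\xi',b')\le h(\xi,b).
\]
\emph{The constant $C$ and the required smallness of $\eta$ depend only on $\theta_*$, $\lambda$ and the numbers of copies.}
\medskip

To deduce the lemma, apply the claim to the hidden units one at a time, from the last layer to the first. No step changes the outgoing weights of a unit treated earlier, so the final array is balanced. Each of the finitely many steps replaces a bound $\rho$ on the array by $C\rho^{1/3}$. The final bound therefore tends to zero with the initial one. It remains to prove the claim.

\medskip\noindent
\emph{Step 1: perturbations on which $h$ is linear.}
Choose the vector $b$ in \eqref{eq:Y} as a linear function $S_m(v)$ of $v\in Y_q$, and do likewise in the later layers. Suppose that a vector $v_\beta\in Y_q$ is added to the right side of \eqref{eq:tan} for each copy $\beta$ in layer $q+1$. For $\beta\in\Cp_m$, add $S_m(v_\beta)$ to the source $b_\beta$. Then $d_\beta$ is unchanged on $K_m$, so $T_m(d_\beta)$ changes by exactly
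\[
D_m\bigl(v_\beta+S_m(v_\beta)\bigr)\in Y_{q+1}.
\]
The next layer receives linear combinations of these changes, which again lie in $Y_{q+1}$. We repeat the adjustment up to the output layer. As a result, $h$ changes by exactly
\begin{equation}\label{eq:psi}
\sum_\beta\psi_\beta(v_\beta),
\end{equation}
where the $\psi_\beta$ are linear forms on $Y_q$. They depend on the weights leaving layers $q+1,\dots,Q$, which stay fixed.

\medskip\noindent
\emph{Step 2: choice of two directions.}
Write $k=k_i$. For $c\in\R^{\Cp_i}$, put $v(c)=\sum_\alpha c_\alpha T_i(d_\alpha)$. The space $\{c:v(c)\in Y_q\}$ has dimension at least $k-s_q\ge2$. Choose a plane $V$ in it. Let $P$ be the orthogonal projection onto $V$, and let $J$ be a rotation of $V$ by a right angle. Define a seminorm on $V$ by
\[
|c|_\psi=\sum_\beta|\psi_\beta(v(c))|,
\]
and let $\mu$ be its maximum on the Euclidean unit circle. Choose a unit vector $r\in V$ with $|Jr|_\psi=\mu$.

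After replacing $r$ by $-r$ if necessary, the vector $c=P\one+\eta r$ satisfies
\begin{equation}\label{eq:c}
|Jc|_\psi\ge\eta\mu,\qquad \|c\|\ge\eta .
\end{equation}
Indeed, the two candidates for $c$ differ by $2\eta r$, so the triangle inequality gives the first bound for one of them. If $\mu>0$, the second bound follows from $|Jc|_\psi\le\mu\|c\|$. If $\mu=0$, the first bound holds for both signs, and we choose the sign by the Euclidean triangle inequality.

Put $g=\one+\eta r$. Since $Pg=c$, we have
\begin{equation}\label{eq:g}
\la c,g\ra=\|c\|^2,\qquad \la Jc,g\ra=0 .
\end{equation}

\medskip\noindent
\emph{Step 3: change of the outgoing weights.}
For each copy $\beta$ in layer $q+1$, replace $\xi_\beta=(\xi_{\beta\alpha})_{\alpha\in\Cp_i}$ by
\[
\hat\xi_\beta=\xi_\beta-\frac{\la\xi_\beta,g\ra}{\|c\|^2}\,c-2k\eta\,\sgn\bigl(\psi_\beta(v(Jc))\bigr)\,Jc .
\]
Both corrections lie in $V$. Hence they add a vector of $Y_q$ to the right side of \eqref{eq:tan}, and we adjust the sources as in Step 1.

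For $\eta\le1$, we have $|\la\xi_\beta,g\ra|\le2k\eta^3$. By \eqref{eq:c}, the first correction is a multiple of $c/\|c\|$ with coefficient at most $2k\eta^2$ in absolute value. Its total contribution to \eqref{eq:psi} is therefore at most $2k\eta^2\mu$. The second correction contributes
\[
-2k\eta\,|Jc|_\psi\le-2k\eta^2\mu .
\]
So $h$ does not increase. Since $\|c\|\le\sqrt k+1$, we have $\|\hat\xi_\beta\|=O(\eta)$, with a constant depending only on $k$. Finally, \eqref{eq:g} gives $\la\hat\xi_\beta,g\ra=0$.

\medskip\noindent
\emph{Step 4: rescaling of the copies.}
Put
\[
\kappa_\alpha=\frac{g_\alpha}{\sum_{\alpha'\in\Cp_i}\lambda_{\alpha'}g_{\alpha'}}=1+O(\eta),
\]
which is positive for small $\eta$. Multiply the outgoing weights of $\alpha$ by $\kappa_\alpha$, and divide its source and its incoming weights in \eqref{eq:tan} by $\kappa_\alpha$. By the positive homogeneity of $T_i$, the value of $h$ is unchanged. Every weight moves by $O(\eta)$. For $\beta\in\Cp_m$, the new weights from the copies of $i$ sum to
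\[
\sum_{\alpha\in\Cp_i}(\lambda_\alpha u_{mi}+\hat\xi_{\beta\alpha})\kappa_\alpha=u_{mi},
\]
because $\la\hat\xi_\beta,g\ra=0$. This is the required balance. \qed

\subsection{Proof of Theorem \ref{thm:relu}}

If $\theta_\lambda$ is a minimum, the nearby points of $\Pi$ have the same error. They are therefore minima, and hence stationary.

Conversely, suppose that these points are stationary. By Lemma \ref{lma:tan}(1), there is $\varepsilon>0$ such that $h(\xi',b')\ge0$ for all $b'$ and all balanced $\xi'$ with $\|\xi'\|_\infty\le\varepsilon$. By Lemma \ref{lma:bal}, $h(\xi,b)\ge0$ for all $b$ and all $\xi$ with $\|\xi\|_\infty\le\rho$. Lemma \ref{lma:tan}(2) shows that $\theta_\lambda$ is a minimum. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

Let $v_\beta$ denote the double sum in \eqref{eq:tan}. For $\beta\in\Cp_m$ in layers $2,\dots,Q$, put $b_\beta'=b_\beta+P_mv_\beta$. In the first and output layers, put $b'_\beta=b_\beta$. Since $v_\beta$ depends only on the sources of earlier layers, the map $b\mapsto b'$ is a bijection of the space of sources.

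In layers $2,\dots,Q$, we have $d_\beta=b'_\beta+(I-P_m)v_\beta$, and the last term vanishes on $K_m$. Hence
\[
T_m(d_\beta)=T_m(b_\beta')+B_mv_\beta .
\]
This recursion is linear in the vectors $T_m(b'_\beta)$, and its adjoint is \eqref{eq:bp}. It follows that, for every $\xi$,
\begin{equation}\label{eq:sep}
h(\xi,b)=\sum_{m\text{ output}}\la R_m,b'_m\ra+\sum_{i\text{ hidden}}\ \sum_{\alpha\in\Cp_i}\la e_\alpha(\xi),T_i(b_\alpha')\ra .
\end{equation}

(1) If $\theta_\lambda$ is a minimum, then $h(\xi,\cdot)\ge0$ for all small balanced $\xi$. Taking all but one $b'_\alpha$ equal to zero in \eqref{eq:sep} gives $\la e_\alpha(\xi),T_i(b)\ra\ge0$ for all $b\in E_i$. Apply this to the arrays of Lemma \ref{lma:chain}(2), with $\xi^0=0$ and small $t$. A signed average of nonnegative numbers is bounded in absolute value by their average, so
\[
t^{|\pi|}\,|\la r_\pi,T_i(b)\ra|\le\lambda_\alpha\la e_i,T_i(b)\ra
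\]
for every chain $\pi$ from $i$ and every $\alpha\in\Cp_i$. This implies (c$_i$).

(2) Assume (c$_i$) for all hidden units. The error $L$ is differentiable in the output weights, so stationarity of $\theta_*$ gives $R_m\perp E_m$ for the output units. The first sum in \eqref{eq:sep} therefore vanishes.

Fixing the signs of the coordinates in $K_i$ divides $E_i$ into finitely many closed polyhedral cones, on each of which $T_i$ is linear. Choose finitely many generators for each cone, and let $\Gamma_i$ be the set of all of them. Every $T_i(b)$ with $b\in E_i$ is a nonnegative combination of the vectors $T_i(\gamma)$, $\gamma\in\Gamma_i$.

Let $\gamma\in\Gamma_i$ and $\alpha\in\Cp_i$. If the first alternative of (c$_i$) holds for $\gamma$, then $\la e_\alpha(\xi),T_i(\gamma)\ra=0$ for all $\xi$, by Lemma \ref{lma:chain}(3). If the second holds, this quantity is positive at $\xi=0$, and hence near $0$. There are finitely many pairs $(\alpha,\gamma)$, so every term of \eqref{eq:sep} is nonnegative for all small $\xi$. Lemma \ref{lma:tan}(2) completes the proof. \qed

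\medskip
The proof uses (c$_i$) only on $\Gamma_i$. If the rows of $X_i$ indexed by $K_i$ are independent, choose a basis of $E_i$ in which $|K_i|$ vectors restrict to the coordinate vectors on $K_i$ and the others vanish on $K_i$. These vectors and their negatives can serve as $\Gamma_i$, which justifies the count in Section \ref{sec:remarks}.

\section{Proof of Proposition \ref{prop:tanh}}

Let all biases be $0$, all hidden weights be $1$, and the two output weights be $1$ and $0$. As functions of the input $x$, the units are $a_0=x$ and $a_q=\tanh a_{q-1}$, and the outputs are $(a_Q,0)$. Put $g_q=\prod_{l=q}^Q(1-a_l^2)$ and $g_{Q+1}=1$. Consider the two families
\begin{align*}
\mathcal A&:\quad 1,\ a_Q,\ g_q,\ g_qa_{q-1}&&(1\le q\le Q),\\
\mathcal B&:\quad g_qa_q,\ g_qa_qa_{q-1},\ g_qa_qa_{q-1}^2&&(1\le q\le Q).
\end{align*}
We first show that these $5Q+2$ functions are linearly independent.

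The functions $a_0,\dots,a_Q$ are algebraically independent. To see this, put $t=e^{-2x}$. Then $a_1,\dots,a_Q$ are analytic in $t$ at $0$, while $a_0=-\frac12\log t$. A polynomial relation takes the form $\sum_jc_j(t)(\log t)^j=0$ with analytic $c_j$. If some $c_j$ is nonzero, divide by the largest power of $t$ that divides all of them. Letting $t\to0$, we obtain a nonzero polynomial in $\log t$ that tends to $0$, which is impossible. So the coefficient of each power of $a_0$ is a relation among $a_1,\dots,a_Q$. Viewed as an identity in the variable $a_1$, it extends from $(-1,1)$ to $\R$ by analyticity. Induction on $Q$ proves the assertion.

A linear relation in $\mathcal A\cup\mathcal B$ is thus a polynomial identity $c+c'a_Q+\sum_qg_qP_q=0$, where
\[
P_q=c_{q1}+c_{q2}a_{q-1}+a_q(c_{q3}+c_{q4}a_{q-1}+c_{q5}a_{q-1}^2).
\]
Suppose that $q$ is least with $P_q\ne0$. No other term involves $a_{q-1}$, so $P_q=c_{q1}+c_{q3}a_q$. The coefficient of $a_q^3$ in the identity is $-g_{q+1}c_{q3}$, so $c_{q3}=0$. The coefficient of $a_q^2$ is $g_{q+1}(-c_{q1}+c_{q+1,5}a_{q+1})$, where the last term is absent for $q=Q$. So $c_{q1}=0$, a contradiction. Hence all $P_q$ vanish, and then $c=c'=0$.

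Choose $5Q+2$ inputs on which these functions remain independent, and regard the functions as vectors in $\R^n$. We may prescribe the inner products of the residuals $R_1,R_2$ with them, and then define the labels by $y=f-R$, for the loss $\frac12\|y-f\|^2$. Since $e_q=R_1\circ g_{q+1}$ and $\tanh''=-2\tanh\cdot(1-\tanh^2)$,
\[
G_q=-2\begin{pmatrix}\la R_1,g_qa_qa_{q-1}^2\ra&\la R_1,g_qa_qa_{q-1}\ra\\
\la R_1,g_qa_qa_{q-1}\ra&\la R_1,g_qa_q\ra\end{pmatrix}.
\]
Choose $R_1$ orthogonal to $\mathcal A$ with $G_q=\varepsilon I$ for all $q$, where $\varepsilon>0$. Choose $R_2$ with $\la R_2,g_1\ra=\varepsilon$ and orthogonal to all the other functions. Both residuals are $O(\varepsilon)$.

The columns of the Jacobian of the two outputs are $(\phi,0)$ for $\phi\in\mathcal A$, together with $(0,1)$ and $(0,a_Q)$. They are independent and orthogonal to $(R_1,R_2)$. Thus $\theta_*$ is stationary, and its Hessian is a fixed positive definite Gram matrix plus $O(\varepsilon)$. It is positive definite for small $\varepsilon$.

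For a chain from the $q$-th unit, we have
\[
F_\pi(\theta_*)=\bigl(\la R_m,g_qa_{q-1}\ra,\ \la R_m,g_q\ra\bigr)^T,
\]
where $m=2$ if the chain ends at the second output, and $m=1$ otherwise. This is nonzero only for the chain from the first unit to the second output. That chain has length $Q$, and it exists only when all hidden units are replicated. Corollary \ref{cor:order} gives both assertions. \qed

\section{Proof of Proposition \ref{prop:sharp}}

\emph{The network and the inputs.}
Let $N=s+1$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the coordinate vectors of $\R^N$. Write an input as $(\mathbf p,\chi)\in\R^N\times\R$. The first hidden unit $i$ has $z_i=\chi$, the second hidden unit $j$ has $z_j=1-a_i$, and the two outputs are $(a_j,0)$. Take the inputs
\begin{align*}
&(\mathbf p,0)&&\text{for }\mathbf p=0,\ \mathbf e_l,\ \mathbf e_l\pm\mathbf e_{l'}\quad(l<l'),\\
&(\mathbf e_l,\tfrac13),\ (\mathbf e_l,1)&&\text{for }1\le l\le N,\\
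&(0,\chi)&&\text{for }\chi=-1,\ \tfrac13,\ \tfrac23,\ 2 .
\end{align*}
The set $K_j$ consists of the $N$ inputs $(\mathbf e_l,1)$. The space $E_j$ is spanned by $1$ and $\chi_+$, both of which are constant on $K_j$. Hence $Y_1$ consists of the vectors that are constant on $K_j$, and $s_1=N-1=s$.

Let $\alpha=1,\dots,k$ index the copies of $i$, and let $\beta,\beta'$ be the copies of $j$. Put $\omega_{\beta\alpha}=-w_{\beta\alpha}$, which is close to $\lambda_\alpha>0$ for small $\xi$. Write the sources as
\[
b_\alpha=\la t_\alpha,\mathbf p\ra+\kappa_\alpha\chi+\gamma_\alpha,\qquad
b_\beta=\kappa_\beta\chi_++\gamma_\beta,
\]
and put $\bar t_\beta=\sum_\alpha\omega_{\beta\alpha}t_\alpha\in\R^N$. Then
\[
d_\beta=\begin{cases}
\gamma_\beta&(\chi=-1),\\
\gamma_\beta-\sum_\alpha\omega_{\beta\alpha}(\la t_\alpha,\mathbf p\ra+\gamma_\alpha)_+&(\chi=0),\\
\gamma_\beta-\sum_\alpha\omega_{\beta\alpha}\gamma_\alpha-\la\bar t_\beta,\mathbf p\ra+\bigl(\kappa_\beta-\sum_\alpha\omega_{\beta\alpha}\kappa_\alpha\bigr)\chi&(\chi>0).
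\end{cases}
\]
Let $c_\beta$ be the value of the last expression at $(\mathbf p,\chi)=(0,1)$.

\medskip\noindent
\emph{The residuals.}
On the inputs with $\chi<1$, we have $T_j(d_\beta)=d_\beta$. From the entries with $\chi=-1,\frac13,\frac23$, fixed linear forms recover $\gamma_\beta$, $\sum_\alpha\omega_{\beta\alpha}\gamma_\alpha$, $\bar t_\beta$ and $c_\beta$. Using $|x|=2x_+-x$ and the entries with $\chi=0$ and $\chi=1$, further fixed linear forms of $T_j(d_\beta)$ give
\[
\sum_\alpha\omega_{\beta\alpha}|\la t_\alpha,\mathbf p\ra+\gamma_\alpha|\quad\text{for each listed }\mathbf p,
\qquad |c_\beta-\bar t_{\beta l}|\quad\text{for each }l.
\]
Consequently, there are vectors $S_1,S_2\in\R^n$, independent of $k$, $\lambda$, $\xi$ and $b$, such that
\[
\la S_1,T_j(d_\beta)\ra=\Omega_\beta:=\sum_\alpha\omega_{\beta\alpha}\Phi(t_\alpha,\gamma_\alpha)+\sum_l|c_\beta-\bar t_{\beta l}|,
\qquad \la S_2,T_j(d_\beta)\ra=\bar t_{\beta1},
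\]
where
\[
\Phi(t,\gamma)=\sum_{l<l'}\Bigl(|t_l+\gamma|+|t_{l'}+\gamma|-\tfrac12|t_l+t_{l'}+\gamma|-\tfrac12|t_l-t_{l'}+\gamma|+3|\gamma|\Bigr).
\]
By the triangle inequality,
\begin{equation}\label{eq:Phi}
\Phi(t,\gamma)\ge\Phi(t,0)=\sum_{l<l'}\min\{|t_l|,|t_{l'}|\}.
\end{equation}

The vector $T_j(d_\beta)$ vanishes at the input $(0,2)$. We may therefore choose the entries of $S_1,S_2$ there so that $\la S_m,\one\ra=0$. Taking $b_\alpha=0$ and $b_\beta=z_j$ shows that also $\la S_m,a_j\ra=0$. For the loss $\frac12\|y-f\|^2$, choose the labels so that $R_m=\Lambda S_m$, where $\Lambda>0$ is fixed below. The output sources then do not contribute to $h$, and
\begin{equation}\label{eq:hex}
h(\xi,b)/\Lambda=w_{1\beta}\Omega_\beta+w_{1\beta'}\Omega_{\beta'}+w_{2\beta}\bar t_{\beta1}+w_{2\beta'}\bar t_{\beta'1}.
\end{equation}
For small $\xi$, the weights $w_{1\beta},w_{1\beta'}$ to the first output are bounded below by a positive constant, and the weights $w_{2\beta},w_{2\beta'}$ to the second output are small.

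\medskip\noindent
\emph{An estimate.}
Let $\hat t_\alpha$ be obtained from $t_\alpha$ by keeping one coordinate of largest absolute value and setting the others to zero. Put $\hat t_\beta=\sum_\alpha\omega_{\beta\alpha}\hat t_\alpha$, and write $\osc(t)=\max_lt_l-\min_lt_l$. By \eqref{eq:Phi}, the first sum in $\Omega_\beta$ bounds $\|\bar t_\beta-\hat t_\beta\|_\infty$. The second sum bounds $\osc(\bar t_\beta)$. Therefore
\begin{equation}\label{eq:osc}
\|\bar t_\beta-\hat t_\beta\|_\infty\le\Omega_\beta,\qquad \osc(\hat t_\beta)\le2\Omega_\beta,
\end{equation}
and likewise for $\beta'$. Call a vector $t$ \emph{mixed} if $\min_lt_l\le0\le\max_lt_l$. A mixed vector satisfies $|t_1|\le\osc(t)$. In particular, if $\hat t_\beta$ is mixed, then $|\bar t_{\beta1}|\le3\Omega_\beta$.

\medskip\noindent
\emph{Proof of (1).}
If $k<N$, then $\hat t_\beta$ and $\hat t_{\beta'}$ have a zero coordinate, so they are mixed. Hence \eqref{eq:hex} is nonnegative for all $b$ and all small $\xi$. By Lemma \ref{lma:tan}(2), $\theta_\lambda$ is a minimum. Since $L(\theta)=\Lw(\iota(\theta,0))$, the point $\theta_*$ is a minimum as well.

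\medskip\noindent
\emph{Proof of (2).}
Let $k=N$, and let $\xi$ be small and balanced. Then
\[
w_{2\beta'}=-w_{2\beta},\qquad \sum_\alpha(\omega_{\beta\alpha}-\omega_{\beta'\alpha})=0 .
\]
Both $\hat t_\beta$ and $\hat t_{\beta'}$ are mixed, unless the $\hat t_\alpha$ are nonzero multiples of $N$ different coordinate vectors with a common sign. In that exceptional case, the second identity shows that $\hat t_\beta-\hat t_{\beta'}$ is mixed. In either case, \eqref{eq:osc} gives
\[
|\bar t_{\beta1}-\bar t_{\beta'1}|\le3(\Omega_\beta+\Omega_{\beta'}).
\]
So \eqref{eq:hex} is nonnegative, and by Lemma \ref{lma:tan}(1) all points of $\Pi$ near $\theta_\lambda$ are stationary.

Finally, perturb $\theta_\lambda$ as follows, with $\varepsilon>0$ small. Add $\varepsilon\mathbf e_\alpha/\lambda_\alpha$ to the $\mathbf p$-weights of the $\alpha$-th copy of $i$, add $\varepsilon$ to the biases of $\beta$ and $\beta'$, and set $w_{2\beta}=w_{2\beta'}=-\varepsilon/2$. By the proof of Lemma \ref{lma:tan}(2), the exact change of the network is described by \eqref{eq:tan}. Here $\bar t_\beta=\bar t_{\beta'}=\varepsilon\one$ and $c_\beta=c_{\beta'}=\varepsilon$. Thus $\Omega_\beta=\Omega_{\beta'}=0$ and $h=-\Lambda\varepsilon^2$.

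Moreover, $d_\beta=d_{\beta'}=\varepsilon\bigl(\one-\sum_lT_i(p_l)\bigr)$, where $p_l\in\R^n$ lists the $l$-th coordinates of the inputs. So the outputs change by a vector of norm at most $C\varepsilon$, with $C$ independent of $\Lambda$ and $\lambda$. For the square loss, it follows that
\[
\Lw-L_*\le\bigl(-\Lambda+\tfrac12C^2\bigr)\varepsilon^2 .
\]
With $\Lambda>C^2/2$, the point $\theta_\lambda$ is not a minimum. \qed

\end{document}
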